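# Nearly Minimax Optimal Multi-Goal and Autonomous Exploration in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider goal-oriented exploration in a Markov decision process with a $d$-dimensional linear mixture transition kernel. An agent must find the states it can reach at expected cost $L$, and learn to reach each of them within $\epsilon L$ of the optimal cost. The best known bound for multi-goal exploration, $\tilde O(d^2L^2/\epsilon^2)$, assumes unit costs and has no matching lower bound. For the autonomous exploration problem of Lim and Auer, we know of no bound with function approximation. We give a polynomial-time algorithm that solves both problems, for general positive costs, at total cost $\tilde O(d\ell L/\epsilon^2+d^2L/\epsilon)$. Here $\ell$ is an explicit quantity that is at most $\min\{d,\lceil\log SA\rceil\}$ for $S$ states and $A$ actions. The algorithm applies the variance- and uncertainty-aware regression used for linear mixture stochastic shortest path to next-state indicators, and then replays its own experiments. We also prove an $\Omega(d\ell L/\epsilon^2)$ lower bound. Hence the minimax cost over all state and action spaces is $\tilde\Theta(d^2L/\epsilon^2)$. When $SA$ is polynomial in $d$ and $\epsilon$ is small, a cost nearly linear in $d$ suffices.

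## 1 Introduction

In goal-oriented exploration, an agent is placed in an unknown environment with a reset action and no assigned task. It has to discover which states lie within a given radius $L$ of its starting state, and how to reach them. Each candidate state defines a stochastic shortest path (SSP) problem, and the agent does not know which of these problems have value at most $L$.

The task has two standard formulations. *Autonomous exploration* (AX; Lim and Auer, 2012) asks for the states that can be reached through states discovered earlier. *Multi-goal exploration* (MGE; Tarbouriech et al., 2022) asks for all states within the radius. In tabular Markov decision processes (MDPs), both can be solved to accuracy $\epsilon L$ with leading cost $\tilde O(LSA/\epsilon^2)$, and this is tight in the worst case (Cai et al., 2022; Tarbouriech et al., 2022).

Much less is known with function approximation. For linear mixture MDPs with unit costs, Tarbouriech et al. (2022) solved MGE in $\tilde O(d^2L^2/\epsilon^2)$ steps. This has one more power of $L$ than their tabular bound, and it is quadratic in the number of parameters. For AX, function approximation was named as a future direction by Tarbouriech et al. (2020). This leaves the following question.

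> *What is the minimax cost of goal-oriented exploration in a linear mixture MDP, and can a polynomial-time algorithm attain it?*

Our starting point is the work of Di et al. (2023) on regret for a single known goal. They showed that regression weights reflecting both variance and uncertainty make the number of steps matter only through logarithms. We carry this idea over to exploration and obtain three results.

- We give a polynomial-time algorithm, WIRE, that solves MGE and AX at cost $\tilde O(d\ell L/\epsilon^2+d^2L/\epsilon)$, with $\ell\le d$ defined in (2). It improves the previous MGE bound by a factor $L$ in all regimes, and by a factor $Ld/\ell$ for small $\epsilon$.
- We prove an $\Omega(d\ell L/\epsilon^2)$ lower bound for both problems. Up to logarithms, the bounds match for all $\epsilon\le1/100$ in the worst case over $S$ and $A$. For prescribed $S$ and $A$ that are not too small, they match once also $\epsilon\le\ell/d$.
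- WIRE learns a model whose trajectory law is accurate under every policy. As a consequence, it performs reward-free exploration in $\tilde O(d\ell/\epsilon^2+d^2/\epsilon)$ episodes. This improves the $\tilde O(d^2/\epsilon^2)$ bound of Zhang et al. (2023) when $\ell\ll d$.

**Table 1.** Leading terms of the exploration cost for unit costs and accuracy $\epsilon L$. In the tabular AX bounds, $S$ can be replaced by the number of incrementally controllable states at a larger radius, and $\Gamma$ is the branching factor.

| Model | Algorithm | Problem | Cost |
|---|---|---|---|
| Tabular | DisCo (Tarbouriech et al., 2020) | AX | $\tilde O(L^3S\Gamma A/\epsilon^2)$ |
| | VALAE (Cai et al., 2022) | AX | $\tilde O(LSA/\epsilon^2)$ |
| | AdaGoal-UCBVI (Tarbouriech et al., 2022) | MGE | $\tilde O(LSA/\epsilon^2)$ |
| Linear mixture | AdaGoal-UCRL-VTR (Tarbouriech et al., 2022) | MGE | $\tilde O(d^2L^2/\epsilon^2)$ |
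| | **WIRE (Theorem 5.2)** | MGE, AX | $\tilde O(d\ell L/\epsilon^2)$ |
| | **Lower bound (Theorem 5.3)** | MGE, AX | $\Omega(d\ell L/\epsilon^2)$ |

**Notation.** We write $[z]_+=\max\{z,0\}$ and $\|z\|_\Sigma=\sqrt{z^\top\Sigma z}$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. For nonnegative vectors, $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$. For distributions, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1\le\mathsf h(p,q)$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $d,L,R,1/c_{\min},1/\epsilon$ and $1/\delta$. In our own bounds they hide no dependence on $S$ or $A$.

## 2 Related Work

**Goal-Oriented Exploration.** Lim and Auer (2012) introduced AX. Tarbouriech et al. (2020) strengthened the objective to near-optimal policies. Cai et al. (2022) treated general costs and proved a lower bound. Chen et al. (2023) sharpened the dependence on the set of controllable states. These works are all tabular. The closest result to ours is the linear mixture guarantee of Tarbouriech et al. (2022), which reads $\tilde O(L^4d^2/\varepsilon^2)$ in terms of the absolute accuracy $\varepsilon=\epsilon L$.

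**Linear Mixture SSP.** Value-targeted regression for linear mixture MDPs is due to Ayoub et al. (2020), and Zhou et al. (2021) added variance weights. Uncertainty weights were used for corrupted bandits by He et al. (2022), and Zhou and Gu (2022) combined the two kinds to obtain horizon-free regret. For SSP, Min et al. (2022) proved an $\Omega(dB_*\sqrt K)$ regret lower bound, where $B_*$ bounds the optimal values and $K$ counts episodes. Di et al. (2023) matched it up to logarithms using the combined weights. Our hard instance is built from copies of the hypercube instance of Min et al.

**Reward-Free Exploration and Model Learning.** Zhang et al. (2023) obtained $\tilde O(d^2/\epsilon^2)$ episodes for reward-free exploration in time-homogeneous linear mixture MDPs. Their exploration step maximizes jointly over policies, parameters and rewards, and their matching lower bound uses exponentially many actions. Chen et al. (2022) and Liu et al. (2023) learn models that are accurate under all policies for general classes, with polynomial dependence on the horizon and no running-time guarantee.

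Several of our tools have precedents. Li et al. (2024) regress on all next-state indicators, without weights. Wang et al. (2025) derive horizon-free bounds from Hellinger estimates. Lemma 6.2 is a variant of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). In linear bandits, independent samples are known to replace a factor $d$ by the logarithm of the number of actions (Auer, 2002), and Zanette et al. (2021) obtain such samples by running a precomputed set of policies.

## 3 Preliminaries

**MDPs with Reset.** The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, of sizes $S$ and $A\ge2$. We write $x=(s,a)$ for a state-action pair. The cost $c(x)\in[c_{\min},1]$ is known, with $c_{\min}>0$. The kernel $P(y|x)$ is unknown. One action, *reset*, leads from every state to the initial state $s_0$. The *exploration cost* of an algorithm is the sum of the costs of all its steps.

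**Assumption 3.1 (Linear mixture).** There are known features $\phi(y|x)\in\mathbb R^d$, a known $R\ge1$, and an unknown $\theta^*$ with $\|\theta^*\|_2\le R$, such that every non-reset pair $x$ satisfies
$$P(y|x)=\langle\phi(y|x),\theta^*\rangle,\qquad \Big\|\sum_y\phi(y|x)V(y)\Big\|_2\le1\quad\text{for all }V:\mathcal S\to[0,1].$$

We put $\phi(\cdot|x)=0$ for reset pairs. Splitting the next states by sign gives
$$\sum_y|\langle\phi(y|x),z\rangle|\le2\|z\|_2\qquad\text{for all }z\in\mathbb R^d.\tag{1}$$

**Policies and Values.** Policies may be randomized and history dependent. For a goal set $\mathcal G\subseteq\mathcal S$, let $V^\pi_{\mathcal G}$ be the expected cost that $\pi$ pays from $s_0$ until it first enters $\mathcal G$. A policy is *confined* to a set $\mathcal K\ni s_0$ if it resets at every state outside $\mathcal K$. Let $V^*_{\mathcal K,\mathcal G}$ be the infimum of $V^\pi_{\mathcal G}$ over these policies. It is nonincreasing in $\mathcal K$. We write $g$ for $\{g\}$.

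**Exploration Objectives.** Fix $L\ge1$ and $\epsilon\in(0,1]$. The *controllable set* is $\mathcal S_L=\{g:V^*_{\mathcal S,g}\le L\}$. The *incrementally controllable set* $\mathcal S_L^\to$ is the smallest set $\mathcal K\ni s_0$ that contains every $g$ with $V^*_{\mathcal K,g}\le L$. An algorithm outputs a set $\widehat{\mathcal K}$ and a policy $\pi_g$ for each $g\in\widehat{\mathcal K}$.

- It solves **MGE** if $\mathcal S_L\subseteq\widehat{\mathcal K}\subseteq\mathcal S_{(1+\epsilon)L}$ and $V_g^{\pi_g}\le V^*_{\mathcal S,g}+\epsilon L$ for all $g\in\widehat{\mathcal K}$.
- It solves **AX** if $\mathcal S^\to_L\subseteq\widehat{\mathcal K}\subseteq\mathcal S^\to_{(1+\epsilon)L}$ and $V_g^{\pi_g}\le V^*_{\mathcal S_L^\to,g}+\epsilon L$ for all $g\in\widehat{\mathcal K}$.

**Trajectory Distance.** The *$L$-prefix* of a trajectory from $s_0$ consists of the steps $(s_t,a_t,s_{t+1})$ before which the accumulated cost is below $L$. For kernels $P$ and $Q$, let $D_L(P,Q)$ be the supremum over policies of the total variation distance between the two laws of the $L$-prefix. Finally, set
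$$H=\lceil L/c_{\min}\rceil,\qquad \ell=\min\big\{d,\ \lceil\log(SA)\rceil,\ \lceil H\log A\rceil\big\}.\tag{2}$$

## 4 The Proposed Algorithm

This section describes WIRE (Weighted Indicator Regression for Exploration) and explains its design.

### 4.1 Algorithm Description

WIRE explores in *excursions*. Each pair $x$ is charged $\nu(x)=\lfloor c(x)/c_{\min}\rfloor$ tokens. An excursion starts at $s_0$ and continues while fewer than $H$ tokens have been spent. Since $c(x)/2\le c_{\min}\nu(x)\le c(x)$, an excursion has at most $H$ steps, contains the $L$-prefix, and costs at most $2L+1$. With a closing reset, it costs at most $4L$.

For a function $b:\mathcal S\times\mathcal A\to[0,1]$, imagine an alarm that rings at step $t$ with probability $b(x_t)$. Under a kernel $Q$ and a policy $\pi$, it rings during an excursion with probability
$$\alpha_Q(\pi,b)=\mathbb E_Q^\pi\Big[1-\prod_t\big(1-b(x_t)\big)\Big].$$
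Backward induction on the number $j$ of spent tokens maximizes this probability. Put $U(s,j)=0$ for $j\ge H$, and otherwise
$$U(s,j)=\max_a\Big\{b(s,a)+(1-b(s,a))\sum_yQ(y|s,a)\,U\big(y,j+\nu(s,a)\big)\Big\}.\tag{3}$$

For $\theta\in\mathbb R^d$, let $P_\theta(\cdot|x)$ be the normalization of the vector $[\langle\phi(\cdot|x),\theta\rangle]_+$. If that vector is zero, let $P_\theta(\cdot|x)$ be the point mass at $s_0$. Thus $P_\theta$ is exact on reset pairs. Throughout, terms with $\phi(y|x)=0$ are omitted from weighted sums.

---

**Algorithm 1: WIRE**

**Input:** radius $L$, number of rounds $N$, confidence $\delta\in(0,1)$.

1. Set $\iota=\lceil\log(200RNHd/\delta)\rceil$, $\beta=4\sqrt{d\iota}$, $\kappa=2^{14}d\iota$, $\Sigma_1=R^{-2}I$ and $\theta_1=0$.
2. **Design phase.** For $k=1,\dots,N$:
   - For all $x$ and $y$, compute
   $$\sigma_k^2(x,y)=[\langle\phi(y|x),\theta_k\rangle]_++\beta\|\phi(y|x)\|_{\Sigma_k^{-1}},\qquad u_k(x)=\sum_y\frac{\|\phi(y|x)\|^2_{\Sigma_k^{-1}}}{\sigma_k^2(x,y)},$$
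   $$b_k(x)=\min\{1,\kappa u_k(x)\},\qquad \bar\sigma_k^2(x,y)=\sigma_k^2(x,y)\max\{1,\kappa u_k(x)\}.$$
   - Use (3) to find $\pi_k$ maximizing $\alpha_{P_{\theta_k}}(\cdot,b_k)$. Call the maximum $\hat\alpha_k$.
   - Set $(X_k,Y_k)\leftarrow\mathrm{RUN}(k)$.
   - Set $\Sigma_{k+1}=\Sigma_k+X_k$ and $\theta_{k+1}=\Sigma_{k+1}^{-1}\sum_{i\le k}Y_i$.
3. Choose $k^*\in\arg\min_{k\le N}\hat\alpha_k$.
4. **Replay phase.** For each $k<k^*$, set $(X_k',Y_k')\leftarrow\mathrm{RUN}(k)$, using a new excursion.
5. Set $\tilde\Sigma=R^{-2}I+\sum_{k<k^*}X_k'$ and $\tilde\theta=\tilde\Sigma^{-1}\sum_{k<k^*}Y_k'$. **Output** $\hat P=P_{\tilde\theta}$.

**Algorithm 2: RUN$(k)$**

1. Follow $\pi_k$ for one excursion. End it early, after completing step $t$, if $\sum_{i\le t}b_k(x_i)\ge1$. Then reset.
2. Summing over the steps taken, return
$$X=\sum_t\sum_y\frac{\phi(y|x_t)\phi(y|x_t)^\top}{\bar\sigma_k^2(x_t,y)},\qquad Y=\sum_t\frac{\phi(s_{t+1}|x_t)}{\bar\sigma_k^2(x_t,s_{t+1})}.$$

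---

The vector $\theta_k$ is a weighted ridge estimate. Each observed transition contributes one regression target $\mathbf 1\{s_{t+1}=y\}$ for every possible next state $y$.

### 4.2 Comparison with AdaGoal and LEVIS$^{++}$

AdaGoal (Tarbouriech et al., 2022) uses unweighted regression on value functions of range $\tilde O(L)$. Over $n$ episodes of length $\tilde O(L)$, its confidence widths sum to $\tilde O(dL\sqrt{nL})$. This falls below $n\epsilon L$ only when $n$ is of order $d^2L/\epsilon^2$. The extra factor $L$ arises because every step is charged the largest possible variance.

LEVIS$^{++}$ (Di et al., 2023) removes this kind of loss for one goal. Two obstacles prevent us from using it directly. First, its data and weights are tailored to the value function it is currently pursuing. In AX, the relevant value functions depend on an unknown set $\mathcal K$, and there are exponentially many candidates. Second, its confidence radius is of order $\sqrt d$, which leads to a factor $d^2$ even when $SA$ is small.

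### 4.3 Our Key Techniques

**Weights for Indicators.** Di et al. estimate the variance of a target from a regression on its square, and continue recursively. An indicator equals its own square, so for our targets the recursion closes at once: the estimated mean serves as the variance term of $\sigma_k^2$. The uncertainty term keeps the role it has in their work. It forces $\|\phi/\sigma_k^2\|_{\Sigma_k^{-1}}\le1/\beta$, so rare transitions do not inflate the confidence radius. The resulting score $u_k$ controls the squared Hellinger error of a whole row of the kernel and refers to no goal.

**Exploring Toward an Alarm.** As in the explore-or-exploit argument of Kearns and Singh (2002), the agent heads for the part of the model it does not know. Here the alarm rate dominates the squared Hellinger error. This makes the true and estimated alarm probabilities agree within a factor $4$, with no additive error. An elliptical potential argument bounds the total alarm mass by $\tilde O(d^2)$, however many steps are taken.

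**Replay.** Given the design phase, the replayed excursions are independent. Early stopping and the factor $\max\{1,\kappa u_k\}$ limit the leverage of each excursion to $2/\kappa$. The replayed covariance matrix is therefore within relative error $O(d^{-1/2})$ of its mean. This is accurate enough to replace the radius $\sqrt{d\iota}$ by $\sqrt{\ell\iota}$.

## 5 Main Results

All upper bounds are under Assumption 3.1. The first one concerns the learned model.

**Theorem 5.1 (Model accuracy).** WIRE has exploration cost at most $8NL$ and uses $\mathrm{poly}(S,A,d,H,N)$ arithmetic operations. With probability at least $1-\delta$,
$$D_L(P,\hat P)\le2^{10}\,\iota\sqrt{\frac{d\ell}{N}}+2^{24}\,\frac{d^2\iota^2}{N}.\tag{4}$$

Planning in $\hat P$ then solves both exploration problems without further interaction.

**Theorem 5.2 (Upper bound).** Let $j=\lceil\log_2(100/\epsilon)\rceil$. Run WIRE with radius $7jL$ and the least $N$ for which the bound (4), at that radius, is at most $\epsilon/(100j)$. The exploration cost is
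$$\tilde O\Big(\frac{d\ell L}{\epsilon^2}+\frac{d^2L}{\epsilon}\Big).$$
With probability at least $1-\delta$, solutions of both MGE and AX can be computed from $\hat P$ in polynomial time.

As in AdaGoal, each output policy resets whenever an attempt has become too long.

**Theorem 5.3 (Lower bound).** Write $T=L/c_{\min}$. Suppose that
$$d\ge2,\quad A\ge3,\quad S\ge36d^2,\quad T\ge8,\quad (A-1)^{T/4}\ge d,\quad \epsilon\le1/100.$$
Consider an algorithm that solves MGE, or AX, with probability at least $15/16$ on every instance with these parameters and $R=2\sqrt d$. On some such instance, its expected exploration cost is $\Omega(d\ell L/\epsilon^2)$.

**Remark 5.4.** We always have $\ell\le d$, with equality when $A\ge e^d$. So for $T\ge8$ and $\epsilon\le1/100$, the minimax cost over all state and action spaces is $\tilde\Theta(d^2L/\epsilon^2)$. For prescribed $S$ and $A$ as in Theorem 5.3, it is $\tilde\Theta(d\ell L/\epsilon^2)$ when also $\epsilon\le\ell/d$. We do not determine the rate when $\ell\ll d$ and $\epsilon\gg\ell/d$.

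**Corollary 5.5 (Reward-free exploration).** Consider a time-homogeneous linear mixture MDP with horizon $H$ and a fixed initial state. WIRE explores it for $\tilde O(d\ell/\epsilon^2+d^2/\epsilon)$ episodes, in polynomial time. With probability at least $1-\delta$, the following holds for all rewards whose return lies in $[0,1]$ on every state-action sequence: every optimal policy of $\hat P$ is $\epsilon$-optimal for $P$.

## 6 Proof Sketch

We state the main lemmas here. Their proofs and the proofs of the theorems are in the appendices.

### 6.1 Analysis of the Design Phase

Let $\mathbb E_k$ denote expectation given the first $k-1$ design rounds. Put $\bar X_k=\mathbb E_kX_k$ and $\bar\Sigma_k=R^{-2}I+\sum_{i<k}\bar X_i$.

**Lemma 6.1.** With probability at least $1-\delta/2$, for all $k\le N$,
$$\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta\qquad\text{and}\qquad\Sigma_k\preceq4\bar\Sigma_k.$$

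Call this event $\mathcal E$. To pass from single transitions to trajectories, fix $\pi$ and $b$. At each step, draw the alarm after the action and before the transition. The *stopped record* is the history up to the first alarm, marked as such, or the whole excursion if no alarm rings. Let $\mu_Q$ be its law under the kernel $Q$, and abbreviate $\alpha_Q=\alpha_Q(\pi,b)$.

**Lemma 6.2.** Let $Q$ and $Q'$ be kernels, and let $0\le\gamma\le1/2$.

(a) Suppose $\mathsf h^2(Q(\cdot|x),Q'(\cdot|x))\le\gamma b(x)$ whenever $b(x)<1$. Then $\alpha_Q/4\le\alpha_{Q'}\le4\alpha_Q$ and $\mathrm{TV}(\mu_Q,\mu_{Q'})\le\sqrt{2\gamma\alpha_Q}$.

(b) Suppose $\mathrm{TV}(Q(\cdot|x),Q'(\cdot|x))\le b(x)$ for all $x$. Then $\mathrm{TV}(\mu_Q,\mu_{Q'})\le\alpha_Q$.

Part (a) and the potential argument show that alarms are rare at round $k^*$.

**Lemma 6.3.** Outside an event of probability at most $\delta/4$, the event $\mathcal E$ implies
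$$\sup_\pi\alpha_P(\pi,b_{k^*})\le112\,\kappa d\iota/N.$$

### 6.2 Analysis of the Replay Phase

We measure the error of the final estimate at a pair $x$ by
$$\chi(x)=\sum_y\frac{\langle\phi(y|x),\tilde\theta-\theta^*\rangle^2}{\sigma^2_{k^*}(x,y)}.$$

**Lemma 6.4.** Condition on a design phase in $\mathcal E$. With probability at least $1-\delta/4$, there is a set $\mathcal B$ of pairs with two properties:

- Every $x\notin\mathcal B$ satisfies $\chi(x)\le\dfrac{\ell}{80d}\,\kappa u_{k^*}(x)$.
- Under $P$ and any policy, an excursion visits $\mathcal B$ with probability at most $1/N$.

To prove Theorem 5.1, we split each row of $\hat P$ into likely and unlikely next states. The likely ones are handled by Lemma 6.2(a) with $\gamma=\ell/(4d)$, and the unlikely ones by Lemma 6.2(b).

### 6.3 From Models to Goals

**Lemma 6.5.** Let $j=\lceil\log_2(100/\epsilon)\rceil$. Let $Q$ and $Q'$ be kernels with reset such that $D_{7jL}(Q,Q')\le\epsilon/(100j)$. Suppose the optimal value of $(\mathcal K,\mathcal G)$ under $Q$ is $v\le2L$. From $Q$ alone, one can compute in polynomial time a policy confined to $\mathcal K$ whose value under $Q'$ is at most $v+\epsilon L/4$.

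Applying this lemma in both directions between $P$ and $\hat P$ gives Theorem 5.2.

## 7 Conclusions

We determined the minimax cost of multi-goal and autonomous exploration in linear mixture MDPs up to logarithmic factors. The cost is linear in the radius. Its leading term is quadratic in the dimension only when there are exponentially many state-action pairs.

Two questions remain. We do not know whether the term $d^2L/\epsilon$ is needed when $\ell\ll d$. Also, WIRE enumerates the state space, and it would be useful to obtain the same cost with only sampling and planning oracles.

## A Proof of Theorem 5.1, Theorem 5.2 and Corollary 5.5

**Proof of Theorem 5.1.** There are fewer than $2N$ calls to RUN, each of cost at most $4L$. The operation count follows from the description of the algorithm.

With probability at least $1-\delta$, the conclusions of Lemmas 6.1, 6.3 and 6.4 all hold. Assume that they do. Drop the index $k^*$ from $\Sigma$, $\sigma^2$ and $u$, and put $b=\max\{b_{k^*},\mathbf 1_{\mathcal B}\}$. For every policy $\pi$,
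$$\alpha_P(\pi,b)\le\frac{112\kappa d\iota+1}{N}\le\frac{2^{21}d^2\iota^2}{N}=:\alpha.$$

*An intermediate kernel.* We construct a kernel $P'$. Set $P'(\cdot|x)=P(\cdot|x)$ if $x$ is a reset pair or $b(x)=1$.

Now fix any other $x$. Then $b(x)=\kappa u(x)<1$ and $\chi(x)\le\ell b(x)/(80d)$. Write
$$p_y=P(y|x),\qquad q_y=[\langle\phi(y|x),\tilde\theta\rangle]_+,\qquad \omega_y=\beta\|\phi(y|x)\|_{\Sigma^{-1}}.$$
States with $\phi(y|x)=0$ have $p_y=q_y=0$ and are ignored. Since $p_y\ge0$, we have $\sum_y(q_y-p_y)^2/\sigma^2(x,y)\le\chi(x)$. Lemma 6.1 gives $\sigma^2(x,y)\le p_y+2\omega_y$.

Call $y$ *heavy* if $p_y\ge\omega_y$, and *light* otherwise. Let $q'_y=q_y$ on heavy states and $q'_y=p_y$ on light states. Let $P'(\cdot|x)$ be the normalization of $q'$.

On heavy states $\sigma^2(x,y)\le3p_y$, so
$$\mathsf h^2(p,q')\le\sum_{y\text{ heavy}}\frac{(q_y-p_y)^2}{p_y}\le3\chi(x)\le\frac3{80}.$$
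In particular, $\|q'\|_1\ge(1-\sqrt{3/80})^2\ge1/2$. Lemma F.3 gives
$$\mathsf h^2\big(P(\cdot|x),P'(\cdot|x)\big)\le12\chi(x)\le\frac{\ell}{4d}\,b(x).\tag{5}$$

On light states $\sigma^2(x,y)\le3\omega_y$, so $\sigma^2(x,y)\le9\omega_y^2/\sigma^2(x,y)$. The light weights therefore sum to at most $9\beta^2u(x)=9b(x)/1024$. By the Cauchy–Schwarz inequality,
$$\|q-q'\|_1\le\sqrt{\chi(x)\cdot9b(x)/1024}\le b(x)/4.$$
Hence $q\ne0$, and Lemma F.3 gives
$$\mathrm{TV}\big(P'(\cdot|x),\hat P(\cdot|x)\big)\le b(x).\tag{6}$$
Inequality (6) is trivial when $b(x)=1$. Both (5) and (6) hold for reset pairs, where the three kernels agree.

*Trajectories.* Fix $\pi$. By (5) and Lemma 6.2(a), $\alpha_{P'}\le4\alpha$ and $\mathrm{TV}(\mu_P,\mu_{P'})\le\sqrt{\ell\alpha/(2d)}$. By (6) and Lemma 6.2(b), $\mathrm{TV}(\mu_{P'},\mu_{\hat P})\le4\alpha$.

Let $F$ be any event determined by the excursion. Then
$$\Pr\nolimits_P(F)\le\mu_P(F,\text{ no alarm})+\alpha\le\Pr\nolimits_{\hat P}(F)+\sqrt{\ell\alpha/(2d)}+5\alpha.$$
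The excursion determines the $L$-prefix, so substituting the value of $\alpha$ proves (4). ∎

**Proof of Theorem 5.2.** Replacing $L$ by $7jL$ multiplies $\ell$ by at most $7j$. Thus $N=\tilde O(d\ell/\epsilon^2+d^2/\epsilon)$, and the cost is at most $56jNL$.

Assume the event of Theorem 5.1. Let $\hat V_{\mathcal K,\mathcal G}$ denote optimal values under $\hat P$. Call $(\mathcal K,\mathcal G)$ *accepted* if $\hat V_{\mathcal K,\mathcal G}\le(1+\epsilon/2)L$. Lemma 6.5 has two consequences, valid for all pairs $(\mathcal K,\mathcal G)$ at once.

1. If $V^*_{\mathcal K,\mathcal G}\le2L$, then $\hat V_{\mathcal K,\mathcal G}\le V^*_{\mathcal K,\mathcal G}+\epsilon L/4$. In particular, every pair with $V^*_{\mathcal K,\mathcal G}\le L$ is accepted.
2. If a pair is accepted, the policy $\pi$ computed from $\hat P$ satisfies
$$V^*_{\mathcal K,\mathcal G}\le V^\pi_{\mathcal G}\le\hat V_{\mathcal K,\mathcal G}+\epsilon L/4\le(1+\epsilon)L.$$
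Item 1 then applies and gives $V^\pi_{\mathcal G}\le V^*_{\mathcal K,\mathcal G}+\epsilon L/2$.

For MGE, output the states $g$ for which $(\mathcal S,g)$ is accepted, with these policies.

For AX, start from $\mathcal K=\{s_0\}$. While some $g\notin\mathcal K$ has $(\mathcal K,g)$ accepted, add it to $\mathcal K$. Let $\widehat{\mathcal K}$ be the final set.

By item 2, monotonicity in $\mathcal K$ and induction, $\widehat{\mathcal K}\subseteq\mathcal S^\to_{(1+\epsilon)L}$. By item 1, $\widehat{\mathcal K}$ contains every $g$ with $V^*_{\widehat{\mathcal K},g}\le L$, so it contains $\mathcal S_L^\to$. Finally, $(\widehat{\mathcal K},g)$ is accepted for each $g\in\widehat{\mathcal K}$, again by monotonicity. Its policy has value at most $V^*_{\widehat{\mathcal K},g}+\epsilon L/2\le V^*_{\mathcal S_L^\to,g}+\epsilon L$. ∎

**Proof of Corollary 5.5.** Take unit costs and $L=H$, so that an excursion is an episode. Theorem 5.1 needs the reset only to begin a new excursion. It therefore applies unchanged when there is no reset action and the environment starts each episode. Steps after an early stop are discarded.

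Choose $N$ so that $D_H(P,\hat P)\le\epsilon/2$. Then the expected returns of any policy under $P$ and $\hat P$ differ by at most $\epsilon/2$, and the claim follows. ∎

## B Proof of Lemma 6.1

Write $\rho=\sqrt{d\iota}$ and $\tau=2/\kappa$. Then $\beta=4\rho$ and $\tau\rho^2=2^{-13}$. Note that $\iota\ge6$. We first record the properties of a single call to RUN.

**Lemma B.1.** Let $(X,Y)$ be the output of a call to RUN$(k)$ in either phase. Let $Z=\sum_tb_k(x_t)$, summed over the steps taken.

(a) $\operatorname{tr}(\Sigma_k^{-1}X)=Z/\kappa\le\tau$. Hence $z^\top Xz\le\tau\|z\|^2_{\Sigma_k}$ for all $z$.

(b) $\|\Sigma_k\|\le k^2H^2$ and $\|\bar\Sigma_k\|\le k^2H^2$ for all $k\le N+1$.

(c) Suppose $\|\theta_k-\theta^*\|_{\Sigma_k}\le\beta$ and $\|z\|_{\Sigma_k}\le\beta$. Then, over the randomness of this call,
$$\mathbb E\exp\big(z^\top(Y-X\theta^*)-z^\top Xz\big)\le1.$$

*Proof.* Let $J(x)=\sum_y\phi(y|x)\phi(y|x)^\top/\bar\sigma_k^2(x,y)$, so that $X=\sum_tJ(x_t)$.

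(a) We have $\operatorname{tr}(\Sigma_k^{-1}J(x))=u_k(x)/\max\{1,\kappa u_k(x)\}=b_k(x)/\kappa$. The stopping rule gives $Z\le2$.

(b) The uncertainty term of the weight gives
$$\frac{|\langle z,\phi(y|x)\rangle|}{\bar\sigma_k^2(x,y)}\le\frac{\|z\|_{\Sigma_k}}{\beta}.\tag{7}$$
Together with (1), this yields $z^\top J(x)z\le2\|z\|_{\Sigma_k}\|z\|_2/\beta$. So $\|X\|\le H\|\Sigma_k\|^{1/2}$ surely.

It follows that $\|\Sigma_{k+1}\|^{1/2}\le\|\Sigma_k\|^{1/2}+H$. Since $\|\Sigma_1\|\le1$, the first bound follows. The second follows from $\|\bar\Sigma_k\|\le1+\sum_{i<k}iH^2$.

(c) Reset steps contribute nothing. Condition on the history up to a non-reset pair $x_t=x$, and put $\xi=\langle z,\phi(s_{t+1}|x)\rangle/\bar\sigma_k^2(x,s_{t+1})$. By (7), $|\xi|\le1$. By linearity of $P$, $\mathbb E\xi=z^\top J(x)\theta^*$.

The hypothesis on $\theta_k$ gives $P(y|x)\le\sigma_k^2(x,y)\le\bar\sigma_k^2(x,y)$. Hence $\mathbb E\xi^2\le z^\top J(x)z$. Since $e^\xi\le1+\xi+\xi^2$,
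$$\mathbb Ee^\xi\le\exp\big(z^\top J(x)\theta^*+z^\top J(x)z\big).$$
Multiplying over the steps and applying optional stopping proves (c). ∎

**Proof of Lemma 6.1.** Let $\mathcal N$ be a Euclidean $1/(20NH)$-net of the ball of radius $R$, with $|\mathcal N|\le(41RNH)^d$. Any $z^*$ with $\|z^*\|_{\Sigma_k}=1$ lies in this ball. By Lemma B.1(b), it has a net point $z$ with
$$\|z-z^*\|_{\Sigma_k}\le0.1,\qquad\|z-z^*\|_{\bar\Sigma_k}\le0.1.\tag{8}$$

Call round $i$ *admissible* for $z\in\mathcal N$ if $\|\theta_i-\theta^*\|_{\Sigma_i}\le\beta$ and $\|z\|_{\Sigma_i}\le1.1$. This is determined by the earlier rounds. In an admissible round, both
$$\exp\big(\rho z^\top(Y_i-X_i\theta^*)-\rho^2z^\top X_iz\big)\qquad\text{and}\qquad\exp\Big(\frac{z^\top X_iz-2z^\top\bar X_iz}{2\tau}\Big)$$
have conditional mean at most one. For the first, apply Lemma B.1(c) to $\rho z$. For the second, Lemma B.1(a) gives $z^\top X_iz/(2\tau)\in[0,1]$, so Lemma F.1(b) applies.

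Apply Lemma F.1(a) to each of the two products over admissible rounds, and take a union bound over $\mathcal N$. The failure probability is at most $2|\mathcal N|e^{-\rho^2}\le2(41\delta/200)^d\le\delta/2$. Assume from now on that all these products stay below $e^{\rho^2}$.

We argue by induction on $k$. Suppose the first claim holds for all $i<k$. Take any $z^*$ with $\|z^*\|_{\Sigma_k}=1$, and choose $z$ as in (8). Since $\Sigma_i\preceq\Sigma_k$, every round $i<k$ is admissible for $z$. With $M=\sum_{i<k}(Y_i-X_i\theta^*)$, we obtain
$$\rho z^\top M\le1.21\rho^2+\rho^2,\qquad\|z\|^2_{\Sigma_k}\le2\|z\|^2_{\bar\Sigma_k}+2\tau\rho^2.\tag{9}$$

First choose $z^*$ with $z^{*\top}M=\|M\|_{\Sigma_k^{-1}}$. Then $z^\top M\ge0.9\|M\|_{\Sigma_k^{-1}}$, so (9) gives $\|M\|_{\Sigma_k^{-1}}\le3\rho$. Because $\Sigma_k(\theta_k-\theta^*)=M-R^{-2}\theta^*$,
$$\|\theta_k-\theta^*\|_{\Sigma_k}\le3\rho+1\le\beta.$$

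Next let $z^*$ be arbitrary. The second part of (9) gives $0.81\le2\|z\|^2_{\bar\Sigma_k}+0.01$, so $\|z\|_{\bar\Sigma_k}\ge0.6$. By (8), $\|z^*\|_{\bar\Sigma_k}\ge1/2$. This proves $\Sigma_k\preceq4\bar\Sigma_k$. ∎

## C Proof of Lemma 6.4

All probabilities here are conditional on the design phase. The pairs $(X_k',Y_k')$ are then independent, and $\mathbb EX_k'=\bar X_k$. Write $\bar\Sigma=\bar\Sigma_{k^*}$ and
$$X'=\sum_{k<k^*}X_k',\qquad M'=\sum_{k<k^*}(Y_k'-X_k'\theta^*),\qquad\zeta=\bar\Sigma^{-1/2}M'.$$
On $\mathcal E$, we have $\Sigma_k\preceq4\bar\Sigma$ for all $k\le k^*$.

**Step 1: the noise.** Let $\|z\|_{\bar\Sigma}\le\rho$. Then $\|2z\|_{\Sigma_k}\le\beta$, and $4z^\top X_k'z\le16\tau\rho^2\le1$. The Cauchy–Schwarz inequality, Lemma B.1(c) and Lemma F.1(b) give
$$\mathbb Ee^{z^\top M'}\le\big(\mathbb Ee^{2z^\top M'-4z^\top X'z}\big)^{1/2}\big(\mathbb Ee^{4z^\top X'z}\big)^{1/2}\le e^{4\|z\|^2_{\bar\Sigma}}.$$
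So $\mathbb Ee^{t|\langle v,\zeta\rangle|}\le2e^{4t^2}$ for every unit vector $v$ and every $0<t\le\rho$.

Let $1\le m\le\rho^2$. Apply the inequality $|a|^{2m}\le(2m/(et))^{2m}e^{t|a|}$ with $t=\sqrt m/2$. This gives
$$\mathbb E\langle v,\zeta\rangle^{2m}\le2(16m/e)^m\le(32m/e)^m.$$
For a fixed matrix $G$, Minkowski's inequality over the rows of $G$ bounds the $L^m$ norm of $\|G\zeta\|_2^2$ by $(32m/e)\|G\|_F^2$. By Markov's inequality,
$$\Pr\big(\|G\zeta\|_2^2>32m\|G\|_F^2\big)\le e^{-m}.\tag{10}$$
In particular, $\|\zeta\|_2^2\le32d\iota$ except with probability $e^{-\iota}$.

**Step 2: the covariance.** Let $W_k=\bar\Sigma^{-1/2}X_k'\bar\Sigma^{-1/2}$. By Lemma B.1(a), $0\preceq W_k\preceq4\tau I$. Also $\sum_k\mathbb EW_k\preceq I$, so $\sum_k\mathbb EW_k^2\preceq4\tau I$. Put
$$E=\sum_k(W_k-\mathbb EW_k)=\bar\Sigma^{-1/2}\tilde\Sigma\bar\Sigma^{-1/2}-I.$$
For $t\le1$, Lemma F.2 gives $\Pr(\|E\|\ge t)\le2d\exp(-3t^2/(32\tau))$. Hence $\|E\|\le1/(16\sqrt d)$ except with probability $2de^{-3\iota}$.

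**Step 3: linearization.** Assume the events of Steps 1 and 2. Let $\zeta_0=R^{-2}\bar\Sigma^{-1/2}\theta^*$, which has norm at most one. Then
$$\bar\Sigma^{1/2}(\tilde\theta-\theta^*)=(I+E)^{-1}(\zeta-\zeta_0)=\zeta+\eta,\qquad\eta=-\zeta_0-(I+E)^{-1}E(\zeta-\zeta_0).$$
The remainder satisfies
$$\|\eta\|_2\le1+\frac{\sqrt{32d\iota}+1}{15\sqrt d}\le\sqrt\iota.$$

Let $G_x$ be the matrix with rows $\phi(y|x)^\top\bar\Sigma^{-1/2}/\sigma_{k^*}(x,y)$. It is fixed by the design phase, and $\|G_x\|_F^2\le4u_{k^*}(x)$. Moreover, $\chi(x)=\|G_x(\zeta+\eta)\|_2^2$. Define
$$\mathcal B=\big\{x:\|G_x\zeta\|_2^2>32\ell\iota\|G_x\|_F^2\big\}.$$
For $x\notin\mathcal B$,
$$\chi(x)\le4(\sqrt{32}+1)^2\,\ell\iota\,u_{k^*}(x)\le\frac{\ell}{80d}\,\kappa u_{k^*}(x).$$

**Step 4: the exceptional set.** By (10) with $m=\ell\iota$, each pair belongs to $\mathcal B$ with probability at most $e^{-\ell\iota}$. We consider the three possible values of $\ell$.

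- If $\ell=d$, then $\mathcal B$ is empty, because $\|\zeta\|_2^2\le32d\iota$.
- If $\ell=\lceil\log SA\rceil$, then $\mathcal B$ is empty except with probability $SAe^{-\ell\iota}\le e^{1-\iota}$.
- If $\ell=\lceil H\log A\rceil$, let $f$ be the probability that an excursion with uniformly random actions visits $\mathcal B$. Then $\mathbb Ef\le He^{-\ell\iota}$. Any policy makes each excursion at most $A^H$ times as likely as the uniform policy does, so it visits $\mathcal B$ with probability at most $A^Hf$. By Markov's inequality, $A^Hf\le1/N$ except with probability $NHe^{1-\iota}$.

The failure probabilities sum to at most $(1+2d+eNH)e^{-\iota}\le\delta/4$. ∎

## D Proof of the Remaining Lemmas

**Proof of Lemma 6.2.** Let $h$ range over partial histories that end with a chosen pair $x_h$. Let $\mu_Q(h)$ be the probability of reaching $h$ with no earlier alarm. Then $\alpha_Q=\sum_h\mu_Q(h)b(x_h)$.

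(a) Follow the mass $\sqrt{\mu_Q\mu_{Q'}}$ down the finite tree of stopped records. It equals one at the root. Action draws and alarm draws preserve it, because they have the same probabilities under both kernels. A transition from $x$ removes the fraction $\frac12\mathsf h^2(Q(\cdot|x),Q'(\cdot|x))$. The mass that reaches the leaves is $1-\frac12\mathsf h^2(\mu_Q,\mu_{Q'})$. Therefore
$$\mathsf h^2(\mu_Q,\mu_{Q'})=\sum_h\sqrt{\mu_Q(h)\mu_{Q'}(h)}\,(1-b(x_h))\,\mathsf h^2\big(Q(\cdot|x_h),Q'(\cdot|x_h)\big)\le\gamma\sqrt{\alpha_Q\alpha_{Q'}},$$
by the hypothesis and the Cauchy–Schwarz inequality.

Restricting to records that end in an alarm gives
$$(\sqrt{\alpha_Q}-\sqrt{\alpha_{Q'}})^2\le\mathsf h^2(\mu_Q,\mu_{Q'})\le\tfrac12\sqrt{\alpha_Q\alpha_{Q'}}.$$
So either both probabilities vanish, or $\sqrt{\alpha_{Q'}/\alpha_Q}\in[1/2,2]$. In both cases $\mathsf h^2(\mu_Q,\mu_{Q'})\le2\gamma\alpha_Q$.

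(b) Use common action and alarm draws, and couple each transition maximally. The two records first differ right after $h$ with probability at most $\mu_Q(h)b(x_h)$. Sum over $h$. ∎

**Proof of Lemma 6.3.** We first bound the error of each $P_{\theta_k}$ on $\mathcal E$. Fix $k$ and a non-reset pair $x$. Put $p_y=P(y|x)$, $q_y=[\langle\phi(y|x),\theta_k\rangle]_+$ and $\omega_y=\beta\|\phi(y|x)\|_{\Sigma_k^{-1}}$. Since $|p_y-q_y|\le\omega_y$,
$$(\sqrt{p_y}-\sqrt{q_y})^2\le\min\{\omega_y,\ \omega_y^2/q_y\}\le\frac{2\omega_y^2}{q_y+\omega_y}.$$
Summing over $y$ and using Lemma F.3 gives $\mathsf h^2(P(\cdot|x),P_{\theta_k}(\cdot|x))\le8\beta^2u_k(x)$. This is at most $b_k(x)/2$ when $b_k(x)<1$. By Lemma 6.2(a),
$$\sup_\pi\alpha_P(\pi,b_k)\le4\hat\alpha_k\le16\,\alpha_P(\pi_k,b_k).\tag{11}$$

Let $Z_k\in[0,2]$ be the value of $Z$ in design round $k$. If we continue an early-stopped excursion to its end, then
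$$Z_k\ge\min\Big\{1,\sum_tb_k(x_t)\Big\}\ge1-\prod_t\big(1-b_k(x_t)\big).$$
Hence $\mathbb E_kZ_k\ge\alpha_P(\pi_k,b_k)$.

By Lemma B.1(a), $\det\Sigma_{k+1}\ge(1+Z_k/\kappa)\det\Sigma_k\ge e^{Z_k/(2\kappa)}\det\Sigma_k$. With Lemma B.1(b), this gives
$$\sum_{k\le N}Z_k\le4\kappa d\log(2RNH)\le4\kappa d\iota.$$

Apply Lemma F.1 to the variables $Z_k/2$. Except with probability $e^{-\iota}\le\delta/4$,
$$0.3\sum_k\mathbb E_kZ_k\le\tfrac12\sum_kZ_k+\iota,$$
and so $\sum_k\mathbb E_kZ_k\le7\kappa d\iota$. The second inequality in (11) now gives $\hat\alpha_{k^*}\le28\kappa d\iota/N$. The first inequality in (11) finishes the proof. ∎

**Proof of Lemma 6.5.** Under $Q$, confined policies can reach $\mathcal G$ from $s_0$, and hence from every state by a reset. Lemma F.4 provides a stationary confined policy $\pi$ that is optimal from every state. Its value from any state is at most $1+v\le3L$.

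Divide a run of $\pi$ under $Q$ into blocks. A block is completed as soon as its cost reaches $6L$, so it costs at most $7L$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. The total cost is therefore at least $7jL$ with probability at most $2^{-j}\le\epsilon/100$.

An *attempt* follows $\pi$ from $s_0$ until it enters $\mathcal G$ or its cost reaches $7jL$. It *fails* if it has not entered $\mathcal G$. The output policy repeats attempts, with a reset after each failure. This policy is confined to $\mathcal K$.

The cost $C\le8jL$ of an attempt and its failure are both determined by the $7jL$-prefix of $\pi$. Under $Q'$, the failure probability $f$ and the mean cost thus satisfy
$$f\le\epsilon/50,\qquad\mathbb E_{Q'}C\le v+0.08\,\epsilon L.$$
Attempts are independent, and a reset costs at most one. The value of the output policy is therefore at most
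$$\frac{\mathbb E_{Q'}C+f}{1-f}\le(v+0.1\,\epsilon L)\Big(1+\frac{\epsilon}{49}\Big)\le v+\frac{\epsilon L}{4}.\qquad∎$$

## E Proof of Theorem 5.3

Every action will cost $c_{\min}$. We can therefore count steps and use the radius $T$.

**The instances.** Put $a=A-1$ and
$$r=\Big\lfloor\min\Big\{d-1,\ \tfrac12\log_2(Sa),\ \tfrac T4\log_2a\Big\}\Big\rfloor,\qquad J=\Big\lfloor\frac{d-1}{r}\Big\rfloor,\qquad n=\Big\lceil\frac{J2^r}{a}\Big\rceil.$$
Then $r\ge1$, $r=\Omega(\ell)$ and $Jr\ge d/4$.

Build a tree rooted at $s_0$, with branching at most $a$ and $n$ leaves, all at depth $D=\lceil\log_an\rceil$. Taking $\lceil n/a^i\rceil$ nodes at height $i$ uses at most $2n+D+1\le3n$ nodes. Add goal states $g_1,\dots,g_J$.

Since $J2^r\le d\,a^{T/4}\le a^{T/2}$, we have $D\le T/2$. The number of states used is at most $3n+J\le3d\sqrt S+3+d\le S$. The remaining states are unreachable.

At internal nodes, non-reset actions move deterministically to the children. Among the non-reset pairs at the leaves, label $J2^r$ as *arms* $(j,v)$, with $j\le J$ and $v\in\{\pm1\}^r$. Arms with the same $j$ form *block* $j$. Every non-reset pair not otherwise specified is a self-loop. Put
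$$\Delta=\frac{48\epsilon}{r},\qquad q^*=\frac1{T-D}\le\frac2T\le\frac14,\qquad p=\frac{q^*}{1+\Delta r}.$$

An instance is indexed by $w=(w_1,\dots,w_J)$, with $w_j\in\{\pm1\}^r$. Arm $(j,v)$ moves to $g_j$ with probability $p(1+\Delta\langle v,w_j\rangle)$, and otherwise stays in place. Since $\Delta r\le1/2$, these probabilities lie in $[p/2,q^*]$.

To check Assumption 3.1, take $\theta^*=(2,w,0,\dots,0)$, whose norm is at most $2\sqrt d$. Let the first feature coordinate be half the kernel obtained with $w=0$. For arm $(j,v)$, the coordinates of block $j$ are $p\Delta v$ at the next state $g_j$ and $-p\Delta v$ at the leaf itself. All other coordinates are zero. Then $\|\sum_y\phi(y|x)V(y)\|_2^2\le\frac14+p^2\Delta^2r\le1$.

The fastest way to $g_j$ is to descend to the arm $(j,w_j)$ and repeat it. This takes $D+1/q^*=T$ steps in expectation. All tree nodes and all goals thus belong to $\mathcal S_L^\to\subseteq\mathcal S_L$. So a solution of either problem contains, for every $j$, a policy reaching $g_j$ in at most $(1+\epsilon)T$ expected steps. Call such a policy *good*.

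**A good policy nearly determines $w_j$.** Fix $j$ and the other blocks $w_{-j}$. Suppose one policy is good for both $w_j$ and $w_j'$, which differ in $h$ coordinates.

Run this policy in the auxiliary model where arms of block $j$ always stay in place, and let $x_1,x_2,\dots$ be its pairs. Let $q(x)$ and $q'(x)$ be the probabilities of moving from $x$ to $g_j$ in the two instances. The expected hitting time in the first instance is
$$V=\mathbb E\sum_{t\ge0}\prod_{i\le t}\big(1-q(x_i)\big),$$
and $V'$ is given by the same formula with $q'$.

For each pair that can occur, $q,q'\le q^*$ and $q+q'\le2q^*-2p\Delta h$. Hence
$$(1-q)(1-q')\ge(1-q^*)^2+2(1-q^*)p\Delta h\ge(1-q^*+p\Delta h/2)^2.$$
The first $D$ pairs are not arms. By the inequality of arithmetic and geometric means,
$$(1+\epsilon)T\ge\frac{V+V'}2\ge D+\frac1{q^*-p\Delta h/2}\ge T+\frac{T\Delta h}{6}.$$
The last step uses $p/q^*\ge2/3$ and $1/q^*\ge T/2$. We conclude that $h\le6\epsilon/\Delta=r/8$.

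**Testing the signs.** Let $\bar n$ be the largest expected number of exploration steps over these instances. We may assume it is finite. Stop the algorithm if it would exceed $16\bar n$ steps. By Markov's inequality, it still succeeds with probability at least $7/8$.

Given its output and $w_{-j}$, let $\hat w_j$ be the first sign vector for which the output policy for $g_j$ is good. Use a fixed default if there is none. By the previous step, the expected fraction of wrong coordinates in $\hat w_j$ is at most $1/8+1/8=1/4$.

Let $\mathbb P_w$ be the law of the interaction and the output. Let $w^{j,i}$ be $w$ with coordinate $i$ of block $j$ flipped. The rule defining $\hat w_j$ is the same for $w$ and $w^{j,i}$. Its two error probabilities on that coordinate therefore sum to at least $1-\mathrm{TV}(\mathbb P_w,\mathbb P_{w^{j,i}})$.

Average uniformly over $w$, $j$ and $i$. The mean total variation distance is at least $1/2$. By the inequalities of Pinsker and Jensen, the mean of $\mathrm{KL}(\mathbb P_w\|\mathbb P_{w^{j,i}})$ is at least $1/2$.

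The two instances differ only on block $j$. Each pull of an arm in that block contributes divergence at most
$$\frac{(2p\Delta)^2}{(p/2)(3/4)}\le11p\Delta^2.$$
All blocks together receive at most $16\bar n$ pulls. By the chain rule, the mean divergence is at most $176\,p\Delta^2\bar n/J$. Therefore
$$\bar n\ge\frac{J}{352\,p\Delta^2}\ge\frac{Jr^2T}{704\cdot48^2\,\epsilon^2}=\Omega\Big(\frac{d\ell T}{\epsilon^2}\Big).$$
Multiplying by $c_{\min}$ proves the theorem. ∎

## F Auxiliary Lemmas

**Lemma F.1.** (a) (Ville's inequality.) A nonnegative supermartingale that starts at one ever reaches $e^t$ with probability at most $e^{-t}$.

(b) If $W\in[0,1]$, then $\mathbb Ee^W\le e^{2\mathbb EW}$ and $\mathbb Ee^{-W}\le e^{-0.6\,\mathbb EW}$.

Part (b) follows from $e^W\le1+(e-1)W$ and $e^{-W}\le1-(1-1/e)W$.

**Lemma F.2 (Matrix Bernstein inequality; Tropp, 2012).** Let $B_k$ be independent, centered, symmetric $d\times d$ matrices with $\|B_k\|\le K$ and $\|\sum_k\mathbb EB_k^2\|\le v$. Then, for all $t\ge0$,
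$$\Pr\Big(\Big\|\sum_kB_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+Kt/3}\Big).$$

**Lemma F.3 (Normalization).** Let $p$ be a distribution, and let $q,q'$ be nonnegative vectors with normalizations $\bar q,\bar q'$. Then $\mathsf h(p,\bar q)\le2\mathsf h(p,q)$, where $\bar q$ may be any distribution if $q=0$. If $q$ and $q'$ are nonzero, then $\mathrm{TV}(\bar q,\bar q')\le\|q-q'\|_1/\|q'\|_1$.

*Proof.* The vector $\sqrt{\bar q}$ is a nearest unit vector to $\sqrt q$. Hence $\mathsf h(q,\bar q)\le\mathsf h(q,p)$, and the first claim follows from the triangle inequality. For the second, both $\bar q$ and $\bar q'$ are within $\ell_1$ distance $\|q-q'\|_1/\|q'\|_1$ of $q/\|q'\|_1$. ∎

**Lemma F.4 (Bertsekas and Tsitsiklis, 1991).** Consider a finite SSP with strictly positive costs in which the goal can be reached from every state. Then some stationary deterministic policy is optimal from every state. This policy and its values can be computed by linear programming.
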